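# Characterizing Supermodularity of the Utopian Gap in Incomplete Cooperative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some coalition values of a cooperative game are unknown, the players' most favorable Shapley payoffs can add up to more than the grand coalition is worth. Úradník, Sychrovský, Černý and Černý called this excess the *utopian gap*. They proved that it is a supermodular function of the revealed coalitions for at most four players, so that greedy revelation is approximately optimal. For six or more players they gave a sufficient condition for supermodularity to fail. We settle the question for every number of players: (i) we give necessary and sufficient conditions on a superadditive game for its gap to be supermodular, testable in time nearly linear in the size of the game; (ii) we prove that the expected gap under a prior is supermodular exactly when almost every game meets these conditions; and (iii) we show that for general priors no efficient algorithm achieves a constant fraction of the optimal gap reduction, unless NP has quasi-polynomial algorithms.

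## 1 Introduction

A cooperative game assigns a value to each of exponentially many coalitions. Measuring one value may require retraining a model or reorganizing a team, so most values usually stay unknown. Each player can then argue for the completion of the game that pays them best. The amount by which these claims together exceed the available value is the *cumulative utopian gap* of Úradník et al. [10]. In their model, a principal with a prior over games reveals a limited number of coalition values to shrink the gap.

Exhaustive search for the best coalitions can take doubly exponential time, which makes greedy selection attractive. Its classical guarantee [6] applies when the gap is supermodular, that is, when a revelation never becomes more useful because of an earlier one. In [10], this is proved for at most four players and refuted by examples for five. For six or more players it is refuted under an inequality on the values of three two-player coalitions. These results leave open which games have a supermodular gap, whether averaging over a prior can restore supermodularity, and whether another algorithm can provide a similar guarantee without it. We answer all three questions.

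### 1.1 Organization and Contributions

Section 2 recalls incomplete games and the gap. Section 3 presents our main result, Theorem 3.2: the expected gap is supermodular if and only if almost every game satisfies two explicit conditions, which we call *tameness*. The reduction of the gap is then even a coverage function. The same characterization holds for every positive weighting of the coalitions.

Both propositions of [10] on supermodularity follow. For $n\le4$ our conditions are vacuous. For $n\ge 6$, any two disjoint pairs with positive surplus destroy supermodularity, so the inequality required in [10] can be dropped. In Section 3.1 we also list all symmetric, totally monotonic and graph games with a supermodular gap. These are the three classes from which [10] drew its counterexamples.

Section 3.2 turns to arbitrary priors. Under a standard complexity assumption, the fraction of the optimal gap reduction that can be guaranteed efficiently is $n^{-\Theta(1)}$, even when the running time may be polynomial in $2^n$. Complete proofs of all sketched statements are in the appendices.

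### 1.2 Related Work

The lower and upper games of an incomplete superadditive game are due to Masuya and Inuiguchi [5]. The closest work is [10], from which we take two ideas: analyzing the gap one coalition at a time, and finding violations with two disjoint coalitions and a third that meets both. In [10], the resulting terms of opposite signs are weighed against each other. We instead reveal auxiliary coalitions so that only one term survives, which is what makes an exact answer possible.

Černý et al. [2] transfer the framework to subadditive set functions and measure uncertainty by a norm of the difference between the bounds. Theorem 3.2 also covers their $\ell_1$ divergence for the class of all subadditive functions. We know of no earlier characterization or inapproximability result for either objective. Koh and Sanità [4] give a characterization of a similar kind for a different object, submodular spanning tree games.

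Our hardness proof uses Label Cover [1, 3, 9] with the standard decoding of lists of labels, the polynomial set systems of Nisan and Wigderson [7], and Owen's integral form of the Shapley weights [8].

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge3$. A *game* is a function $v\colon2^N\to\mathbb R$ with $v(\emptyset)=0$. All our games are *superadditive*: $v(S)+v(T)\le v(S\cup T)$ for disjoint $S,T$. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$, and likewise for families of coalitions.

The values of $\emptyset$, $N$ and the singletons are always known. Let $\mathcal U$ be the family of all other coalitions, and let $\mathcal K\subseteq\mathcal U$ consist of those that have been revealed.

**Definition 2.1** ([10])**.** The *utopian gap* is
$$\mathcal G_v(\mathcal K)=\sum_{i\in N}\max_{v'}\phi_i(v')-v(N),$$
where $\phi$ is the Shapley value and $v'$ ranges over the superadditive games that agree with $v$ on all known coalitions.

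Replacing $v(S)$ by $v(S)-\sum_{i\in S}v(\{i\})$ does not change the gap. **We therefore assume throughout that singletons have value zero.** Then $v$ is non-negative and monotone.

A *packing in $R$* is a family $P\subseteq\mathcal K$ of pairwise disjoint subsets of $R$. Its value is $v(P)=\sum_{C\in P}v(C)$. A *certificate for $R$* is a pair $(X,P)$, where $R\subseteq X\in\mathcal K+N$ and $P$ is a packing in $X\setminus R$. For $R\in\mathcal U$, the *lower* and *upper games* [5] are
$$\underline v_{\mathcal K}(R)=\max_{P}v(P),\qquad \overline v_{\mathcal K}(R)=\min_{(X,P)}\bigl(v(X)-v(P)\bigr),$$
taken over packings in $R$ and certificates for $R$, respectively.

**Proposition 2.2** ([10, Proposition 3.4])**.** *With $\alpha_R=\binom n{|R|}^{-1}$,*
$$\mathcal G_v(\mathcal K)=\sum_{R\in\mathcal U}\alpha_R\bigl(\overline v_{\mathcal K}(R)-\underline v_{\mathcal K}(R)\bigr).$$

More generally, fix arbitrary weights $\beta_R,\gamma_R>0$ and define the *gain*
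$$\Gamma_v(\mathcal K)=\sum_{R\in\mathcal U}\Bigl[\beta_R\,\underline v_{\mathcal K}(R)+\gamma_R\bigl(v(N)-\overline v_{\mathcal K}(R)\bigr)\Bigr].\tag{1}$$
For $\beta=\gamma=\alpha$ we get $\Gamma_v(\mathcal K)=\mathcal G_v(\emptyset)-\mathcal G_v(\mathcal K)$. For $\beta=\gamma=1$ we get the reduction in the $\ell_1$ divergence of the subadditive function $-v$.

A *prior* $\mathcal F$ is a distribution over games with $\mathbb E[v(N)]<\infty$. We put $\Gamma_{\mathcal F}=\mathbb E_{v\sim\mathcal F}[\Gamma_v]$. The *offline principal's problem* is to maximize $\Gamma_{\mathcal F}(\mathcal K)$ subject to $|\mathcal K|\le t$, with $\beta=\gamma=\alpha$.

For a function $f$ on subfamilies of $\mathcal U$ and distinct $S,Z\in\mathcal U\setminus\mathcal K$, let
$$\partial_{S,Z}f(\mathcal K)=f(\mathcal K+S+Z)-f(\mathcal K+S)-f(\mathcal K+Z)+f(\mathcal K).$$
The function $f$ is *submodular* if this is always at most zero, and *supermodular* if $-f$ is submodular. Thus the gap is supermodular exactly when the corresponding gain is submodular.

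A *coverage function* is a non-negative combination of indicators $\mathbf 1[\mathcal K\cap\mathcal H\ne\emptyset]$ with $\mathcal H\subseteq\mathcal U$. Coverage functions are monotone and submodular. They form a finitely generated cone, so they are closed under expectation. For $\omega\ge0$, the function $\max_{C\in\mathcal K}\omega_C$ (zero on $\mathcal K=\emptyset$) is a coverage function, as one sees by integrating over the level sets of $\omega$.

## 3 Supermodularity of the Gap and Its Limits

Call a coalition $S$ *productive* if $v(S)>0$, and *unsaturated* if $v(S)<v(N)$. A productive coalition has at least two members.

Two revealed values can work together in two ways. Their sum can bound a coalition from below, and their difference can bound a coalition from above. The next definition asks that every other informative single value give a bound at least as good as such a joint one.

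**Definition 3.1.** A game is *tame* if it satisfies both conditions below.

- **(L)** If $A,B$ are disjoint and productive and $|A\cup B|=n-1$, then $v(C)\ge v(A)+v(B)$ for every productive $C\subseteq A\cup B$ other than $A$ and $B$.
- **(U)** If $A$ is productive, $T$ is a two-player coalition disjoint from $A$, and $X=A\cup T$ is unsaturated, then
  - **(U1)** $v(N)-v(C)\le v(X)-v(A)$ for every productive $C\subseteq N\setminus T$ other than $A$;
  - **(U2)** $v(C)\le v(X)-v(A)$ for every unsaturated $C\supseteq T$ other than $X$.

**Theorem 3.2.** *For every $n$, every prior $\mathcal F$ and all positive weights $\beta,\gamma$, the following are equivalent.*

1. *$\Gamma_{\mathcal F}$ is submodular.*
2. *$\partial_{S,Z}\Gamma_{\mathcal F}(\mathcal K)\le0$ whenever $|\mathcal K|\le3$.*
3. *$\mathcal F$-almost every game is tame.*
4. *$\Gamma_{\mathcal F}$ is a coverage function.*

*In particular, the utopian gap of a game is supermodular if and only if the game is tame. Tameness can be decided with $O(n^22^n)$ arithmetic operations.*

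*Proof Sketch.* In a tame game, each bound admits at most one pair of coalitions that work together, and this makes every term of (1) a coverage function. For the converse, we construct second differences in which all terms but one vanish and the remaining term is non-negative in every game. Under statement 2, that term must be zero almost surely, which forces (L) and (U). The full proof is in Appendix A. ∎

For $n\le4$, no coalition of size $n-1$ splits into two productive parts, and the coalition $X$ in (U) would have to be $N$. So every game is tame, which is [10, Proposition 3.9]. For larger $n$, tameness is restrictive.

**Lemma 3.3.** *Every tame game has the following properties.*

- **(S1)** *Two disjoint productive coalitions cover at least $n-1$ players.*
- **(S2)** *If $A\subseteq X$ with $A$ productive and $X$ unsaturated, then $|X\setminus A|\le2$.*

*Proof.* If $A,B$ violate (S1), enlarge $A$ to $A'\supsetneq A$, disjoint from $B$, with $|A'\cup B|=n-1$. Then $C=A$ violates (L) for $A',B$. If $A,X$ violate (S2), choose $A\subsetneq A'\subseteq X$ with $|X\setminus A'|=2$. Then $C=A$ violates (U1) for $A'$ and $T=X\setminus A'$. ∎

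**Corollary 3.4.** *For $n\ge6$, the gap is not supermodular if two disjoint two-player coalitions are productive. For $n\ge5$, the expected gap is not supermodular if, with positive probability, all two-player coalitions are productive.*

*Proof.* For $n\ge6$, property (S1) fails. For $n=5$, condition (L) would give both $v(\{1,3\})>v(\{1,2\})$ and the reverse inequality. ∎

The criterion in [10, Proposition 3.10] assumes $n\ge6$, $v(ij)\le v(jk)\le v(kl)$ for four players $i,j,k,l$, and $v(kl)<c_n\,v(ij)$ for an explicit coefficient $c_n$. This makes $\{i,j\}$ and $\{k,l\}$ productive, so the criterion is a special case of Corollary 3.4.

The inequalities in Definition 3.1 carry information beyond Lemma 3.3, as the next example shows for every $n\ge5$.

**Example 3.5.** Partition $N$ into $A,B,\{z\}$ with $|A|,|B|\ge2$, and fix $i\in B$ and $\theta\in[1,3]$. Give value $1$ to $A,A+z,B,B+z$, and value $\theta$ to $A+i$. Give value $3$ to all other supersets of $A$ or of $B$, and value $0$ to the remaining coalitions. This game is superadditive and satisfies (S1) and (S2). Condition (U) is vacuous, and (L) concerns only the pair $A,B$. Hence the gap is supermodular exactly when $\theta\ge2$.

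### 3.1 Classes of Games

A game is *totally monotonic* if $v(R)=\sum_{S\subseteq R}d_S$ with all dividends $d_S\ge0$. It is a *graph game* if, in addition, only two-player coalitions (edges) have positive dividends.

**Proposition 3.6.** *Let $n\ge5$.*

1. *The gap is supermodular if $v$ takes only the values $0$ and $v(N)$, or if every productive coalition has at least $n-2$ members.*
2. *Let $v(S)=s_{|S|}$ be symmetric and non-zero, and let $m$ be the least size with $s_m>0$. The gap is supermodular if and only if $2m\ge n$ and $s_{\min(m+2,n)}=s_n$.*
3. *Let $v$ be totally monotonic and $\mathcal D=\{S:d_S>0\}$. The gap is supermodular if and only if one of the following holds:*
   - *$|\mathcal D|\le1$;*
   - *all members of $\mathcal D$ have size at least $n-2$;*
   - *$\mathcal D\subseteq\{A\}\cup\{A+i:i\notin A\}$ for some $A$ of size $n-3$.*
4. *The gap of a graph game is supermodular if and only if at most one edge has positive weight.*

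The proof, in Appendix B, checks Definition 3.1 for each class.

### 3.2 Algorithms for the Offline Principal's Problem

Here $\beta=\gamma=\alpha$. The input is a budget $t$ and a list of games, each given by its full table of $2^n$ rational values. The prior is uniform on the list. An algorithm is *efficient* if its running time is polynomial in this input size. The gain of a given family can be computed efficiently by dynamic programming over subsets. So the Offline Greedy algorithm of [10], which repeatedly adds the coalition with the largest marginal gain, is efficient.

**Proposition 3.7.** *If all listed games are tame, Offline Greedy attains at least $1-1/e$ of the optimal gain. For arbitrary games, some efficient algorithm attains at least $\frac2n(1-1/e)$ of it.*

*Proof.* Greedy selection under a cardinality constraint attains $1-1/e$ of the maximum of a non-negative monotone submodular function [6]. With Theorem 3.2, this gives the first claim.

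For the second, define $g$ like $\Gamma_{\mathcal F}$, but allow only packings and certificates that use at most one member of $\mathcal K$. Then $g$ is a coverage function. A packing or certificate uses at most $n/2$ members of $\mathcal K$. Its contribution to (1) is the sum of what these members contribute individually. Hence $g\le\Gamma_{\mathcal F}\le\frac n2g$, and it suffices to run greedy selection on $g$. ∎

A loss polynomial in $n$ cannot be avoided.

**Theorem 3.8.** *There is a constant $c>0$ such that no efficient algorithm always attains an $n^{-c}$ fraction of the optimal gain, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}})$.*

*Proof Sketch.* We encode the labels of a Label Cover instance by coalitions, so that inconsistent labels intersect and their values cannot be added. The games are constant-sum, which lets us treat upper bounds as lower bounds on complements. A set system with small intersections prevents other coalitions from cheaply standing in for many labels. The full proof is in Appendix C. ∎

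## 4 Conclusion

We determined exactly when the utopian gap is supermodular, for single games and for priors. The answer does not depend on the Shapley weights, and every failure is witnessed by at most five coalitions. On tame games the greedy guarantee holds for any number of players. On general games no efficient algorithm has a constant guarantee, unless NP has quasi-polynomial algorithms.

*Future Work.* The exponents in Proposition 3.7 and Theorem 3.8 do not match. Our results also do not address the online problem of [10], in which each choice may depend on the values already seen.

## A Proof of the Characterization

In Theorem 3.2, the implications $4\Rightarrow1\Rightarrow2$ are immediate. We prove $3\Rightarrow4$ and $2\Rightarrow3$.

### A.1 Sufficiency of Tameness

**Lemma A.1.** *Let $\omega\colon\mathcal U\to\mathbb R_{\ge0}$, and let $\mathcal Q$ be a set of pairs of distinct coalitions of positive weight. Suppose that for every $\{A,B\}\in\mathcal Q$ and $C\notin\{A,B\}$, either $\omega_C=0$ or $\omega_C\ge\omega_A+\omega_B$. Then $|\mathcal Q|\le1$, and*
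$$f(\mathcal K)=\max\Bigl(\{0\}\cup\{\omega_C:C\in\mathcal K\}\cup\{\omega_A+\omega_B:\{A,B\}\in\mathcal Q,\ A,B\in\mathcal K\}\Bigr)$$
*is a coverage function.*

*Proof.* Two distinct pairs can be written as $\{A,B\}$ and $\{A',B'\}$ with $A\notin\{A',B'\}$ and $A'\notin\{A,B\}$. Then $\omega_A>\omega_{A'}>\omega_A$, which is impossible.

If $\mathcal Q$ is empty, $f$ is a maximum of weights. If $\mathcal Q=\{\{A,B\}\}$, let $\mathcal H$ consist of the other coalitions of positive weight. Distinguishing whether $\mathcal K$ meets $\mathcal H$ gives
$$f(\mathcal K)=\omega_A\mathbf 1[\mathcal K\cap(\mathcal H+A)\ne\emptyset]+\omega_B\mathbf 1[\mathcal K\cap(\mathcal H+B)\ne\emptyset]+\max_{C\in\mathcal K}(\omega_C-\omega_A-\omega_B)^+ .$$
Each summand is a coverage function. ∎

*Proof of $3\Rightarrow4$.* Fix a tame game $v$ and $R\in\mathcal U$. It suffices to show that both terms for $R$ in (1) are coverage functions. Unproductive members of packings can be discarded.

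For the lower game, put $\omega_C=v(C)$ if $C\subseteq R$, and $\omega_C=0$ otherwise. Let $\mathcal Q$ consist of the pairs of disjoint productive subsets of $R$. By (S1), such a pair partitions $R$ and $|R|=n-1$. So packings have at most two members, and $\underline v_{\mathcal K}(R)=f(\mathcal K)$. The hypothesis of Lemma A.1 follows from (L).

For the upper game, put
$$\omega_C=\begin{cases}v(C)&\text{if }C\cap R=\emptyset,\\ v(N)-v(C)&\text{if }C\supseteq R,\\ 0&\text{otherwise.}\end{cases}$$
Let $\mathcal Q$ consist of the pairs $\{A,X\}$ with $X\supseteq R$ unsaturated and $A\subseteq X\setminus R$ productive. The packing in a certificate avoids $R$, so by (S1) it has at most one member. Therefore $v(N)-\overline v_{\mathcal K}(R)=f(\mathcal K)$. For a pair in $\mathcal Q$, property (S2) gives $|R|=2$ and $X=A\cup R$. The hypothesis of Lemma A.1 now follows from (U1) and (U2) with $T=R$. ∎

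This also yields the recognition algorithm. For each coalition of size $n-1$, scan its subsets to find the pairs $A,B$ in (L). For each two-player coalition $T$, scan the subsets of $N\setminus T$ to find the coalitions $A$ in (U). If one scan finds two or more instances, the game is not tame, by Lemma A.1. If it finds exactly one, a second scan checks the inequalities. There are $O(n^2)$ scans, each of length at most $2^n$.

### A.2 Isolating a Single Term

For $a,b,c\ge0$, define
$$\psi(a,b,c)=\max(a+b,c)-\max(a,c)-\max(b,c)+c.$$
Comparing $c$ with $a$, $b$ and $a+b$ shows that $\psi=\min\{a,b,c,(a+b-c)^+\}$. Thus $\psi\ge0$, and
$$a,b,c>0\ \text{ and }\ \psi(a,b,c)=0\quad\Longrightarrow\quad c\ge a+b.\tag{2}$$

When computing $\partial_{S,Z}f(\mathcal K)$, we call $S$ *idle* for $f$ if $f(\mathcal K+S)=f(\mathcal K)$ and $f(\mathcal K+Z+S)=f(\mathcal K+Z)$. If either of the two coalitions is idle, the second difference is zero. The next two lemmata hold for every superadditive game.

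**Lemma A.2.** *Partition $N$ into $A,B,\{z\}$ with $|A|,|B|\ge2$. Let $C\subseteq A\cup B$ meet both $A$ and $B$. Assume that $|C\setminus A|=1$ if $A\subseteq C$, and that $|C\setminus B|=1$ if $B\subseteq C$. For $\mathcal K=\{C,A+z,B+z\}$,*
$$\partial_{A,B}\Gamma_v(\mathcal K)=\beta_{A\cup B}\;\psi\bigl(v(A),v(B),v(C)\bigr).$$

*Proof.* Consider the lower game at $R\in\mathcal U$. If $R\ne A\cup B$, then one of $A,B$ is not contained in $R$ and is idle. If $R=A\cup B$, the only possible non-empty packings are $\{A\},\{B\},\{C\},\{A,B\}$. They give the stated term.

For the upper game, we claim that $A$ is idle whenever $R\not\subseteq A$. A certificate $(X,P)$ can then use $A$ only as a member of $P$. In that case $X$ contains $A$ and at least two more players, so the hypothesis on $C$ forces $X=N$. Since $N\setminus A=B+z$, the pair $(B+z,P-A)$ is also a certificate. It is at least as good, because $v(B+z)\le v(N)-v(A)$. This proves the claim.

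Symmetrically, $B$ is idle whenever $R\not\subseteq B$. No $R\in\mathcal U$ lies in both $A$ and $B$, so the upper game contributes nothing. ∎

**Lemma A.3.** *Let $T=\{p,q\}$ be disjoint from $A$, where $|A|\ge2$ and $X=A\cup T\ne N$. Let $C$ and $c$ be as in one of the following cases.*

- *(i) $C\cap T=\emptyset$, $C\cap A\ne\emptyset$ and $C\not\subseteq A$. If $A\subseteq C$, then $|C\setminus A|=1$. Put $c=v(C)$.*
- *(ii) $T\subseteq C$ and $A\not\subseteq C$, and either $C\cap A\neq\emptyset$ or $C=N\setminus A$. If $C\subseteq X$, then $|X\setminus C|=1$. Put $c=v(N)-v(C)$.*

*For $\mathcal K=\{C,A+p\}$,*
$$\partial_{A,X}\Gamma_v(\mathcal K)=\gamma_T\;\psi\bigl(v(A),\,v(N)-v(X),\,c\bigr).$$

*Proof.* Any two of $A,A+p,X,C$ intersect or are complementary. So every packing in a proper subset of $N$ has at most one member.

Consider the lower game at $R\in\mathcal U$. If $X\not\subseteq R$, then $X$ is idle. If $X\subseteq R$, then $A$ is idle, since it can be replaced by $A+p$.

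For the upper game at $R\in\mathcal U$, we distinguish five cases.

1. *$R$ meets $A$ and $R\not\subseteq A$.* No certificate uses $A$, so $A$ is idle.
2. *$R\subseteq A$.* A certificate using $X$ has the form $(X,P)$. The coalitions $A,A+p,X$ meet $R$. Moreover, $C\not\subseteq X\setminus R$, because either $C\not\subseteq X$ or $|X\setminus C|=1<|R|$. Hence $P=\emptyset$, and $(A+p,\emptyset)$ is at least as good. So $X$ is idle.
3. *$R\cap X=\emptyset$.* A certificate using $A$ has the form $(Y,\{A\})$ with $Y\supseteq A\cup R$. The hypotheses on $C$ force $Y=N$, and $(N,\{A+p\})$ is at least as good. So $A$ is idle.
4. *$R\cap A=\emptyset$, $R$ meets $T$, and $R\ne T$.* Then $R$ meets $X$ and is not contained in it, so $X$ is idle.
5. *$R=T$.* The possible certificates are $(N,\emptyset)$, $(N,\{A\})$, $(X,\emptyset)$, $(X,\{A\})$ and one more. The last is $(N,\{C\})$ in case (i) and $(C,\emptyset)$ in case (ii). With $a=v(A)$ and $b=v(N)-v(X)$, they improve on $v(N)$ by $0,a,b,a+b,c$, respectively. This gives the stated term. ∎

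### A.3 Necessity of Tameness

*Proof of $2\Rightarrow3$.* Each second difference in Lemmata A.2 and A.3 is non-negative in every game. By statement 2, its expectation is at most zero. There are finitely many of them, so almost surely they all vanish. Fix a game $v$ for which they do. We show that $v$ is tame, applying (2) with each use of the lemmata.

*Step 1: (S1) holds.* Otherwise, after enlarging one coalition, we can partition $N$ into $A,B,\{p,q\}$ with $A,B$ productive. Lemma A.2 for the partition $A,B+p,\{q\}$ and $C=A+p$ gives
$$v(A+p)\ge v(A)+v(B+p)>v(B+p).$$
Exchanging $A$ and $B$ gives the reverse strict inequality, a contradiction.

*Step 2: (S2) holds.* Otherwise, after shrinking the larger coalition, there are a productive $A$ and distinct $p,q,r\notin A$ such that $A\cup\{p,q,r\}$ is unsaturated. Let $T=\{p,q\}$. Lemma A.3(i) for $A$, $T$ and $C=A+r$ gives
$$v(A+r)>v(N)-v(A\cup T).$$
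Lemma A.3(ii) for $A+r$, $T$ and $C=A\cup T$ gives the reverse strict inequality, a contradiction.

*Step 3: (L) holds.* Let $A,B,C$ be as in (L). By (S1), $C$ is not a proper subset of $A$ or of $B$, so it meets both. If $C\supsetneq A$, replace it by some $A+i\subseteq C$, which is productive and has no larger value. Proceed likewise if $C\supsetneq B$. Lemma A.2 now applies and gives (L).

*Step 4: (U1) holds.* Let $A,T,X,C$ be as in (U1). By (S1), $C$ meets $A$. By (S2), $C$ is not a proper subset of $A$. If $C\supsetneq A$, replace it by some $A+i\subseteq C$. Lemma A.3(i) gives $v(C)\ge v(A)+v(N)-v(X)$, which is (U1).

*Step 5: (U2) holds.* Let $A,T,X,C$ be as in (U2). By (S2), $A\not\subseteq C$. If $C\subseteq X$, replace it by $X-i$ for some $i\in A\setminus C$. This coalition is unsaturated, meets $A$, and has no smaller value.

If $C$ now meets $A$ or equals $N\setminus A$, Lemma A.3(ii) gives $v(N)-v(C)\ge v(A)+v(N)-v(X)$, which is (U2).

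It remains to treat $C\cap A=\emptyset$ with $A\cup C\ne N$. If $v(C)=0$, then (U2) follows from monotonicity. Otherwise $|A\cup C|=n-1$ by (S1). Applying (L) to the pair $A,C$ and the productive coalition $X\subseteq A\cup C$ gives $v(X)\ge v(A)+v(C)$, as required. ∎

## B Classes of Games

*Proof of Proposition 3.6.* By Theorem 3.2, it suffices to decide tameness.

(1) In both cases, no two productive coalitions are disjoint, and adding two players to a productive coalition gives value $v(N)$. So (L) and (U) are vacuous.

(2) Under the two stated conditions, (L) and (U) are again vacuous. Conversely, suppose that $2m\le n-1$. Take disjoint $A,B$ of sizes $m$ and $n-1-m$. A coalition $C\subseteq A\cup B$ of size $m$ that meets both violates (L). Next suppose that $m+2<n$ and $s_{m+2}<s_n$. Two distinct coalitions $A,C$ of size $m$ that avoid a two-player coalition $T$ violate (U1).

(3) The first two alternatives are covered by part (1). Consider the third, where we may assume $A\in\mathcal D$. Every productive coalition contains $A$, so (L) is vacuous. Condition (U) can only concern $A$ itself and $X=N-r$ for some $r\notin A$. The only $C$ in (U1) is $A+r$, and equality holds for it. No $C$ in (U2) contains $A$, so $v(C)=0$. Hence $v$ is tame.

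Conversely, let $v$ be tame and suppose that the first two alternatives fail. Let $A$ be a smallest member of $\mathcal D$, so that $|A|\le n-3$. Take any other $B\in\mathcal D$ and a player $r\in B\setminus A$. The coalition $X=N-r$ is unsaturated and contains $A$. By (S2), $|A|=n-3$, so (U) applies with $T=X\setminus A$. Condition (U1) for $C=A+r$ reads
$$v(N)-v(N-r)\le v(A+r)-v(A).$$
The left side sums the dividends of all coalitions containing $r$. The right side sums only those among them that lie in $A+r$. Hence equality holds and $B\subseteq A+r$. Condition (U1) for $C=B$ then gives $v(B)\ge v(A+r)$. Since $d_A>0$, this forces $A\subseteq B$, so $B=A+r$.

(4) Apply part (3). If $\mathcal D$ consists of two-player coalitions and $n\ge5$, each alternative implies $|\mathcal D|\le1$. ∎

## C Hardness of Approximation

We use the following consequence of the PCP theorem [1] and parallel repetition [9], applied to the problem 3SAT-5 of [3].

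**Theorem C.1.** *There is $\eta\in(0,1]$ with the following property. Given $r\ge1$ and a 3-CNF formula of length $s$, one can construct in time $s^{O(r)}$ a bipartite graph $(V,W,E)$, label sets $\Sigma,\Sigma'$, and maps $\pi_{uw}\colon\Sigma\to\Sigma'$ for $uw\in E$. Vertices of $V$ have degree $3^r$, vertices of $W$ have degree $5^r$, and $|\Sigma|=7^r$. A labeling $\sigma$ of $V$ by $\Sigma$ and of $W$ by $\Sigma'$ satisfies $uw$ if $\pi_{uw}(\sigma(u))=\sigma(w)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\delta=2^{-\eta r}$ of them.*

### C.1 The Construction

An *item* is an element of $I=V\times\Sigma$. For $w\in W$, let $I_w=\{(u,a)\in I:uw\in E\}$. Distinct items $(u,a)$ and $(u',a')$ are *neighbors* if they lie in a common $I_w$. They *clash* if, for some such $w$, either $u=u'$ or $\pi_{uw}(a)\ne\pi_{u'w}(a')$. Set
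$$t=|V|,\qquad D=5^r,\qquad \Delta=105^r,\qquad \ell=\lceil\log_2|I|\rceil,\qquad J=\Delta\ell.$$
Let $k$ be a power of two with $\Delta\ell^2\le k<2\Delta\ell^2$, and let $n=3\Delta k^2+1$. Then $n$ is odd, and each item has fewer than $\Delta$ neighbors. Call a coalition *small* if its size is below $Jk/2$, and *large* otherwise. Both $Jk/2$ and $2k$ are below $n/2$.

**Lemma C.2.** *One can construct distinct coalitions $S_x\subseteq N$, for $x\in I$, such that*

- **(P1)** $k\le|S_x|\le2k$;
- **(P2)** *for neighbors $x,y$, the coalitions $S_x,S_y$ intersect if and only if $x,y$ clash;*
- **(P3)** *a small coalition $C$ contains at most $2|C|/k$ of the coalitions $S_x$.*

*Proof.* Greedily find a coloring $\chi\colon I\to\{1,\dots,\Delta\}$ in which neighbors differ. Assign distinct polynomials $f_x$ of degree below $\ell$ over the field $\mathbb F_k$ to the items. Identify $\Delta k^2$ players with $\{1,\dots,\Delta\}\times\mathbb F_k^2$, and let the *base* of $x$ be $\{(\chi(x),\xi,f_x(\xi)):\xi\in\mathbb F_k\}$. Neighbors have disjoint bases, and any two bases share fewer than $\ell$ players.

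Call two clashing pairs *close* if a member of one equals or neighbors a member of the other. Each pair is close to fewer than $2\Delta^2$ others. So we can greedily color the clashing pairs with $2\Delta^2$ colors such that distinct close pairs differ. Reserve one further player for each color. Let $S_x$ consist of the base of $x$ and the players for the colors of the clashing pairs containing $x$.

Property (P1) holds because $\Delta\le k$. Clashing items share a player. If neighbors share a player, they belong to close pairs of the same color. These pairs must coincide, so the two items clash. This proves (P2).

Finally, any $j\le J$ bases cover at least $jk-\binom j2\ell\ge jk/2$ players, since $J\ell\le k$. A small coalition $C$ therefore contains $j<J$ bases, and $j\le2|C|/k$. ∎

Let $\nu_w(S)$ be the largest number of pairwise disjoint coalitions $S_x\subseteq S$ with $x\in I_w$. This function is superadditive. It is at most $D$, because items with the same vertex $u$ clash. Define
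$$v_w(S)=\begin{cases}\nu_w(S)&\text{if }|S|<n/2,\\ D-\nu_w(N\setminus S)&\text{if }|S|>n/2.\end{cases}$$
Singletons have value zero, and $v_w(S)+v_w(N\setminus S)=D$ for all $S$.

Superadditivity of $v_w$ is thus equivalent to $v_w(S_1)+v_w(S_2)+v_w(S_3)\le D$ for all partitions of $N$ into three possibly empty parts. If all parts have size below $n/2$, the sum is at most $\nu_w(N)\le D$. If $|S_3|>n/2$, it equals $D+\nu_w(S_1)+\nu_w(S_2)-\nu_w(S_1\cup S_2)\le D$.

Our instance has budget $t$ and the uniform prior $\mathcal F$ on $(v_w)_{w\in W}$. Let $R_p$ contain each player independently with probability $p$. The Beta integral gives
$$\alpha_R=(n+1)\int_0^1\Pr[R_p=R]\,dp.\tag{3}$$

### C.2 Satisfiable Formulas

**Lemma C.3.** *If the formula is satisfiable, some $\mathcal K$ of size $t$ has $\Gamma_{\mathcal F}(\mathcal K)\ge D(n+1)/(3k)$.*

*Proof.* Take a labeling $\sigma$ that satisfies all edges, and reveal $S_{(u,\sigma(u))}$ for each $u\in V$. No two of these items clash. For each $w$, exactly $D$ of them lie in $I_w$. Their coalitions are pairwise disjoint by (P2), and each has value at least $1$ in $v_w$. So the lower game of $v_w$ at $R$ is at least the number of these coalitions inside $R$. By (3) and (P1), each of them contributes
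$$\sum_{S_x\subseteq R\ne N}\alpha_R=\frac{n+1}{|S_x|+1}-1\ge\frac{n+1}{2k+1}-1\ge\frac{n+1}{3k}.\qquad∎$$

### C.3 Unsatisfiable Formulas

Assume that the formula is unsatisfiable. For $\Lambda\subseteq I$, let $\mu_w(\Lambda)$ be the largest size of a clash-free subset of $\Lambda\cap I_w$.

**Lemma C.4.** $\;\mathbb E_w[\mu_w(\Lambda)]\le D\sqrt{\delta|\Lambda|/t}$.

*Proof.* For each $w$, fix a largest clash-free subset of $\Lambda\cap I_w$. Its items have distinct vertices $u$ and a common projection to $\Sigma'$. Label $w$ with that projection, and put the corresponding edges $uw$ into a set $E'$. Then $|E'|/|E|=\mathbb E_w[\mu_w(\Lambda)]/D$.

Label each $u$ uniformly at random from $\Lambda_u=\{a:(u,a)\in\Lambda\}$. Vertices left without a label receive an arbitrary one. An edge $uw\in E'$ is satisfied with probability at least $1/|\Lambda_u|$, so $\sum_{uw\in E'}1/|\Lambda_u|\le\delta|E|$. By regularity, $\sum_{uw\in E'}|\Lambda_u|\le|E||\Lambda|/t$. The Cauchy–Schwarz inequality gives $|E'|^2\le\delta|E|^2|\Lambda|/t$. ∎

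**Lemma C.5.** *Every $\mathcal K\subseteq\mathcal U$ with $|\mathcal K|\le t$ has $\Gamma_{\mathcal F}(\mathcal K)\le20\sqrt\delta\,D(n+1)/k$.*

*Proof.* Let $\mathcal K'$ consist of the members of $\mathcal K$ and their complements, so $|\mathcal K'|\le2t$. For $R\subseteq N$, let $\lambda_w(R)\le D$ be the largest total $v_w$-value of pairwise disjoint members of $\mathcal K'$ inside $R$.

The lower game of $v_w$ at $R$ is at most $\lambda_w(R)$. A certificate $(X,P)$ for $R$ improves on $v_w(N)=D$ by $v_w(N\setminus X)+v_w(P)$, which is at most $\lambda_w(N\setminus R)$. Put $h(p)=\mathbb E[\lambda_w(R_p)]/D$, where the expectation is over $w$ and $R_p$. Using $\alpha_R=\alpha_{N\setminus R}$, equation (3) and the substitution $p=e^{-y/k}$, we obtain
$$\Gamma_{\mathcal F}(\mathcal K)\le2D(n+1)\int_0^1h(p)\,dp\le\frac{2D(n+1)}k\int_0^\infty h(e^{-y/k})\,dy.\tag{4}$$

Fix $y>0$ and $p=e^{-y/k}$. The probability that $R_p$ contains a large member of $\mathcal K'$ is at most $\min\{1,2te^{-Jy/2}\}$.

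Let $\Lambda(R)$ be the set of items $x$ such that $S_x\subseteq C\subseteq R$ for some small $C\in\mathcal K'$. Suppose that $R$ contains no large member of $\mathcal K'$. Since $v_w=\nu_w$ on small coalitions, there are then $\lambda_w(R)$ pairwise disjoint coalitions $S_x$ with $x\in\Lambda(R)\cap I_w$. By (P2), $\lambda_w(R)\le\mu_w(\Lambda(R))$.

A coalition of size below $k$ contains no $S_x$. Writing $\rho=|C|/k$ for the other small members of $\mathcal K'$ and using (P3), we get
$$\mathbb E|\Lambda(R_p)|\le2t\cdot\max_{\rho\ge1}2\rho e^{-\rho y}\le\frac{4t\,e^{-y/2}}y.$$
The last step uses $\rho e^{-\rho y/2}\le1/y$ and $e^{-\rho y/2}\le e^{-y/2}$. Lemma C.4 and Jensen's inequality now give
$$h(e^{-y/k})\le\min\{1,2te^{-Jy/2}\}+2\sqrt\delta\,y^{-1/2}e^{-y/4}.$$
The right side integrates over $(0,\infty)$ to $2(1+\ln 2t)/J+4\sqrt{\pi\delta}$. Since $\ell\ge\log_2(7t)\ge1+\ln2t$, the first summand is at most $2/\Delta\le2\sqrt\delta$. So the integral is at most $10\sqrt\delta$, and (4) finishes the proof. ∎

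### C.4 Proof of Theorem 3.8

Take $r=\lceil\log_2\log_2s\rceil$. Then $\ell=O(r\log s)=O(r2^r)$, and so
$$n\le12\Delta^3\ell^4+1\le2^{c_0r}$$
for an absolute constant $c_0$. In particular, $n$ is polylogarithmic in $s$. All tables $v_w$ can be written down in time $s^{O(r)}2^{O(n)}=2^{\operatorname{polylog}s}$.

Let $c=\eta/(4c_0)$. For large $s$, we have $n^{-c}\ge\delta^{1/4}>60\sqrt\delta$. Suppose that an efficient algorithm always attains an $n^{-c}$ fraction of the optimal gain. Run it on our instance and compute the gain of its output. If the formula is satisfiable, this gain exceeds $20\sqrt\delta\,D(n+1)/k$ by Lemma C.3. Otherwise it does not, by Lemma C.5. This decides satisfiability in time $2^{\operatorname{polylog}s}$. ∎
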